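# State Entropy Regularization Is Robustness to Rewinding

Claude

*Autonomous unpublished manuscript*

## Abstract

State entropy regularization is equivalent to robustness against an adversary who perturbs the rewards and knows the agent's entire state distribution. It is also known that it cannot reproduce the returns of a kernel-robust problem. We ask whether its *optimal policy* is nevertheless the robust policy against a local adversary who acts on the dynamics. For deterministic MDPs the answer is yes. Every positive combination of state and policy entropy exactly solves a zero-sum game in which an adversary takes control at random times and runs the system backward, taking back rewards. This gives a Bellman equation for state entropy, whose value iteration converges globally at a sharp rate that does not depend on the MDP. In reversible environments, the long-run effect of state entropy is exactly a change of discount factor, and the optimal policy solves a standard rectangular robust MDP. For stochastic dynamics we prove that no game of comparable length exists: the sensitivity of the optimal policy to rewards is at most logarithmic in the deterministic case and can be polynomial in the stochastic one.

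## 1 Introduction

Regularizers in reinforcement learning (RL) can often be understood through the adversaries they protect against [2–5]. Ashlag et al. [1] developed this view for the entropy of the state distribution. They showed that it corresponds exactly to a reward adversary who is *globally informed*, since the worst perturbation depends on the whole state distribution. For perturbations of the dynamics they obtained only a lower bound. They also proved that no nonzero reward-independent regularizer equals a kernel-robust return for all policies and rewards [1, Thm. 4.1].

That impossibility result compares the values of all policies, whereas one deploys only the optimal policy. This leaves a natural question. *Is the state-entropy-regularized policy exactly the robust policy against some adversary who acts on the dynamics, under rules that are local and do not depend on the policy?* Such an adversary would also supply a dynamic programming principle for the objective.

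To see what the adversary must look like, consider two routes that merge. If the first becomes more rewarding, the shared states become crowded, and state entropy moves the agent off the second. A decision can thus depend on rewards that are unreachable from the state where it is taken. Information travels forward to the merge and then backward along the other route, so the adversary should be able to move backward.

Our contributions are the following.

- Section 3 answers the question for deterministic dynamics.
  - In Section 3.1 we construct the *rewind game*. For all rewards, discount factors, initial distributions and positive entropy weights, it has the same optimal policy as the regularized problem and, up to a fixed factor, the same optimal value.
  - In Section 3.2 we determine the worst-case convergence rate of its value iteration, and deduce that the optimal policy is stable under reward errors.
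  - In Section 3.3 we show that adding state entropy with weight $\alpha$ to policy entropy with weight $\beta$ amounts, in the long run, to discounting by $(\beta-\alpha)/(\beta+\alpha)$. This property characterizes reversible environments.
- Section 4 shows that determinism is needed. In stochastic MDPs, any game representing the optimal policy may have to last exponentially longer than the rewind game does in deterministic ones.

Section 5 discusses earlier work, and Appendix A contains the proofs.

## 2 Preliminaries

**Notation.** We write $\mathcal H$ for Shannon entropy, $\mathrm{KL}$ for relative entropy, and $\mathrm{LSE}_m(z_m)=\log\sum_m e^{z_m}$.

**Standard RL.** We consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $S$ states, $A$ actions, $\gamma\in(0,1)$ and initial distribution $\mu$. A state is *initial* if $\mu(s)>0$, and we assume that every state is reachable from an initial state.

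A pair $e=(s,a)$ is an *edge* with tail $e^-=s$. We write $\pi(e)=\pi(a|s)$, $\pi_s=\pi(\cdot|s)$ and $P_eV=\sum_{s'}P(s'|e)V(s')$. If the MDP is deterministic, $e^+$ denotes the next state. The state distribution $d^\pi(s)=(1-\gamma)\sum_t\gamma^t\,\mathbb P(s_t=s)$ and the occupancy $\rho^\pi(e)=d^\pi(e^-)\pi(e)$ of a stationary policy satisfy

$$d^\pi(s)=(1-\gamma)\mu(s)+\gamma\sum_e\rho^\pi(e)P(s|e).\tag{1}$$

**Entropy-regularized RL.** For $\alpha,\beta>0$, the objective is

$$\mathcal J(\pi)=\langle\rho^\pi,r\rangle+\alpha\,\mathcal H(d^\pi)+\beta\sum_s d^\pi(s)\mathcal H(\pi_s).\tag{2}$$

It has a unique maximizer $\pi^*=\pi^*_r$ (Lemma A.1), whose state distribution we denote by $d^*$. The main experiments of [1] also combine the two bonuses. The case $\alpha=\beta$ is state-action entropy. Pure state entropy is a limiting case, since $\pi^*$ is $\beta\log A$-optimal for it.

**Soft games.** A *soft game* is a turn-based zero-sum stochastic game with entropy bonuses [6, 7]. It has finitely many positions. Each position $x$ has a finite nonempty set of moves and a temperature $\tau_x\neq0$. The agent moves if $\tau_x>0$, and the adversary moves if $\tau_x<0$.

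The mover chooses a distribution $\sigma$, which may depend on the history, and draws a move $m\sim\sigma$. The agent receives $c(x,m)+\tau_x\mathcal H(\sigma)$. The next position is drawn from a substochastic kernel $T(\cdot|x,m)$, whose missing mass ends the game. The payoff $U$ is the lower limit, as $n\to\infty$, of the expected total over the first $n$ moves. We require that from every position, some sequence of moves ends the game with positive probability.

The Bellman (or Shapley) operator of the game is

$$(\Phi v)(x)=\tau_x\,\mathrm{LSE}_m\big(Q_v(x,m)/\tau_x\big),\qquad Q_v=c+Tv.$$

A fixed point $v^*$ defines *equilibrium strategies* $\sigma^*(m|x)=\exp\big((Q_{v^*}(x,m)-v^*(x))/\tau_x\big)$. We write $N(x)$ for the expected number of moves from $x$ under these strategies.

## 3 Rewinding Adversaries and State Entropy Regularization

In Sections 3.1 and 3.2 the MDP is deterministic.

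### 3.1 An Exact Duality

Set

$$p=\frac{\gamma\alpha}{\beta+\gamma\alpha},\qquad q=1-\gamma(1-p),\qquad \kappa=\frac pq=\frac{\gamma\alpha}{\gamma\alpha+(1-\gamma)\beta},\qquad \Lambda=\frac1{(1-\gamma)(1-\kappa)}.$$

The **rewind game** has an agent position $(s,+)$ with temperature $\beta$ and an adversary position $(s,-)$ with temperature $-\kappa\beta$ for each state $s$. After a *forward arrival* at $s$, the adversary gets the move with probability $q$, and otherwise the agent does. After a *backward arrival* at $s$, the agent gets the move with probability $p$, and otherwise the adversary does. Play begins with a forward arrival at $s\sim\mu$. The moves are as follows.

| Position | Move | Payoff to the agent | What follows |
|---|---|---|---|
| $(s,+)$ | take an edge $e$ with $e^-=s$ | $r(e)$ | forward arrival at $e^+$ |
| $(s,-)$ | rewind an edge $e$ with $e^+=s$ | $-\kappa\,(r(e)+\beta\log\gamma)$ | backward arrival at $e^-$ |
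| $(s,-)$, $s$ initial | stop | $-\kappa\beta\log((1-\gamma)\mu(s))$ | the game ends with probability $1-\kappa$; otherwise, forward arrival at $s$ |

The adversary may rewind any incoming edge, whether or not the agent used it. Neither a policy nor a state distribution appears in the rules.

For a stationary policy $\pi$, its *reversal* $b^\pi$ is the adversary strategy defined, where $d^\pi(s)>0$, by

$$b^\pi(e|s)=\frac{\gamma\rho^\pi(e)}{d^\pi(s)},\qquad b^\pi(\mathrm{stop}|s)=\frac{(1-\gamma)\mu(s)}{d^\pi(s)}.$$

These probabilities sum to one by (1).

**Theorem 3.1.** *In every deterministic MDP, the following hold.*

1. *Every stationary policy satisfies $U(\pi,b^\pi)=\frac{\gamma}{1-\gamma}\mathcal J(\pi)$. This play lasts $(1+\gamma)\Lambda$ moves in expectation.*
2. *The pair $(\pi^*,b^{\pi^*})$ is a saddle point among history-dependent strategies. Hence*
$$\max_\pi\,\inf_b\,U(\pi,b)=\frac\gamma{1-\gamma}\,\mathcal J(\pi^*),$$
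*and $\pi^*$ is the only stationary policy that attains the maximum.*
3. *The operator $\Phi$ has a unique fixed point $v^*$. Its equilibrium strategies are $\pi^*$ and $b^{\pi^*}$, and*
$$\log d^*(s)=\frac{\gamma\,v^*(s,+)-v^*(s,-)/\kappa}{\beta+\gamma\alpha}.\tag{3}$$

The proof is in Appx. A.2. After taking logarithms, the flow equation (1) becomes a soft minimization over predecessors. The constants $p,q,\kappa$ are chosen so that its coupling to the agent's soft Bellman equation has probabilities as coefficients.

By (3), the global information used by the reward adversary of [1], namely $\log d^*$, is a weighted advantage of having the move. Part 1 also transfers approximate solutions: a policy that is $\epsilon$-optimal in the game is $\epsilon(1-\gamma)/\gamma$-optimal for $\mathcal J$.

The rules simplify in several limits.

| Limit | $(p,q,\kappa)$ | Resulting rules |
|---|---|---|
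| $\alpha\to0$ | $(0,\,1-\gamma,\,0)$ | the usual discounted soft MDP |
| $\gamma\to1$ | $\big(\frac\alpha{\alpha+\beta},\frac\alpha{\alpha+\beta},1\big)$ | control changes hands with probability $\frac\alpha{\alpha+\beta}$ |
| $\gamma\to1,\ \alpha=\beta$ | $(\frac12,\frac12,1)$ | a fair coin decides who moves |
| $\beta\to0$ | $(1,1,1)$ | the players alternate |

### 3.2 Value Iteration and Stability

One application of $\Phi$ takes $O(SA)$ operations and needs no rollouts or entropy estimates. The game is undiscounted, however, and $\Phi$ need not be a sup-norm contraction. To state what replaces contraction, define

$$\theta=\sqrt{pq}+\sqrt{(1-p)(1-q)},\qquad \|v\|_*^2=\sum_s d^*(s)\big[\gamma\kappa\,v(s,+)^2+v(s,-)^2\big].$$

**Theorem 3.2.** *We have $\Lambda\le 1/(1-\theta)\le8\Lambda$. In every deterministic MDP, for all $v$ and $n$,*

$$\|\Phi^nv-v^*\|_*\le\sqrt2\,\kappa\beta\,\exp\Big(\frac{\|v-v^*\|_\infty}{\kappa\beta}\Big)\,\theta^n .$$

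*The rate is sharp: for each $\theta'\in(0,\theta)$, there are a deterministic MDP and a vector $v$ for which the error is not $O(\theta'^n)$.*

The proof, in Appx. A.3, has two steps. An exponential of the error is dominated by the linear dynamics of equilibrium play. Those dynamics contract in $\|\cdot\|_*$, because the two players run the same chain in opposite directions.

The same estimate controls the effect of reward errors. Let

$$\mathrm{Lip}(s)=\sup_{r\neq r'}\frac{\|\pi^*_r(\cdot|s)-\pi^*_{r'}(\cdot|s)\|_1}{\|r-r'\|_\infty}.$$

**Corollary 3.3.** *In a deterministic MDP, every initial state $s$ satisfies*

$$\frac\beta2\,\mathrm{Lip}(s)\;\le\;\sup_r N(s,+)\;\le\;8\Lambda\Big(2+\frac12\log\frac{2}{\gamma\kappa(1-\gamma)\mu(s)}\Big).$$

### 3.3 Reversible Environments

Call an MDP *reversible* if it is deterministic and has as many edges from $s$ to $s'$ as from $s'$ to $s$, for all $s,s'$. A maze with compass moves is an example. In such an environment both players have the same moves, and one may expect the game to reduce to a one-player problem.

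We use the long-run objective $\bar{\mathcal J}$, which is (2) with $\rho^\pi$ replaced by an invariant state-action distribution. Rewards are collected on arrival, so $r(e)=P_eg$ for some $g\in\mathbb R^{\mathcal S}$. Set

$$\tau=\alpha+\beta,\qquad\lambda=\frac{\beta-\alpha}{\beta+\alpha}\in(-1,1).$$

Let $W$ be the unique solution of the ordinary soft Bellman equation with discount $\lambda$,

$$W(s)=\tau\,\mathrm{LSE}_a\big(P_{(s,a)}(g+\lambda W)/\tau\big),\tag{4}$$

and let $\pi_g$ be the associated softmax policy. State entropy plays no part in (4).

**Theorem 3.4.** *In a communicating reversible MDP, $\pi_g$ is the unique maximizer of $\bar{\mathcal J}$ for every $g$. Conversely, consider a communicating, possibly stochastic MDP in which each state has an action that stays put. If $\pi_g$ maximizes $\bar{\mathcal J}$ for every $g$, then the MDP is reversible.*

Thus state entropy shortens the planning horizon. With state-action entropy the optimal policy is myopic, and when $\alpha>\beta$ the equivalent discount factor is negative. In the other direction, every discounted soft-optimal policy in such an environment is exactly optimal for a state-entropy-regularized long-run objective.

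**Corollary 3.5.** *Let the MDP be communicating and reversible, let $\alpha<\beta$, and put $\eta=2\alpha/(\alpha+\beta)$. Consider the rectangular uncertainty set*

$$\mathcal P=\big\{\tilde P:\ \tilde P(\cdot|e)=(1-\eta)P(\cdot|e)+\eta\,\nu_e,\ \ \nu_e\text{ any distribution on }\mathcal S\big\}.$$

*The maximizer of $\bar{\mathcal J}$ is the unique stationary policy that maximizes the worst-case long-run average of $r(s,a)+\tau\mathcal H(\pi_s)$ over $\mathcal P$, with $r$ held fixed.*

Both proofs are in Appx. A.4. The set $\mathcal P$ depends on neither the policy nor the reward. There is no conflict with [1, Thm. 4.1], because the two objectives share their maximizer but not their values.

## 4 Limitations under Stochastic Dynamics

It is natural to hope that a more elaborate game covers stochastic MDPs. To test this, fix everything except the reward. A *game representation* is a soft game, of any size, with three properties.

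- Only its payoffs depend on $r$, and each payoff is affine and 1-Lipschitz in $r$ for $\|\cdot\|_\infty$.
- It has a fixed point for every $r$.
- For each initial state $s$, it has a position $x_s$ with move set $\mathcal A$ and temperature $\beta$, at which the equilibrium strategy is $\pi^*_r(\cdot|s)$ for every $r$.

Its *horizon* at $s$ is $\sup_rN(x_s)$. With policy entropy alone, every MDP represents itself with horizon $1/(1-\gamma)$. With state entropy and deterministic dynamics, the rewind game has horizon $O(1+\log(1/\mu(s)))$. By Lemma A.2(c), every representation has horizon at least $\frac\beta2\mathrm{Lip}(s)$.

**Theorem 4.1.** *For all $\alpha,\beta>0$ and $\gamma\in(0,1)$, there is $c>0$ such that the following hold.*

1. *There are two-action MDPs with an initial state $o$ for which $\mu(o)$ is arbitrarily small and $\mathrm{Lip}(o)\ge c\,\mu(o)^{-c}$.*
2. *Suppose $\gamma\alpha>(1-\gamma)\beta$. There are arbitrarily large two-action MDPs, with $\mu$ uniform on $S/3$ states, in which $\pi_0^*$ is uniform, yet for every initial state $o$ some reward with $\|r\|_\infty\le S^{-c}$ gives $\pi^*_r(\cdot|o)=(0.99,0.01)$.*

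*In both cases, every game representation has horizon $\Omega(\mu(o)^{-c})$ at $o$.*

The proof is in Appx. A.5. In both examples, random transitions let the crowding of one state provoke a larger response at another, and the responses grow geometrically. The condition in part 2 is mild: for $\gamma=0.99$ it reads $\alpha>\beta/99$.

This fragility concerns the policy and not its objective value. It has no counterpart for policy entropy alone, where $\mathrm{Lip}(s)\le2/(\beta(1-\gamma))$ in every MDP.

## 5 Related Works

**Robust RL and regularization.** Reward-robust interpretations of entropy appear in [1–4], and regularizers for rectangular kernel uncertainty in [5]. Occupancy objectives have also been written as games against a player who chooses an entire reward function or density model [8, 9]. In the rewind game, the adversary chooses one transition at a time.

Random transfers of control appear in Richman games [10], in tug-of-war [11], and in the action-robust MDPs [12] that serve as a baseline in [1]. The contamination sets of Corollary 3.5 are standard [13], as is their relation to discounting.

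**State entropy objectives.** Hazan et al. [14] maximize state entropy by repeated planning and density estimation. Grytskyy et al. [15] derive the convex dual of the long-run version of (2), and give an iteration that they report to converge in practice. Lemma A.1 is the discounted form of their optimality conditions.

The closest work is EVE, by Adamczyk, Kamoski and Kulkarni [16]. For reward-free, long-run entropy maximization in deterministic, irreducible and aperiodic MDPs, they derive a fixed-point equation. They observe that it balances a soft maximum over successors against a soft minimum over predecessors. With a uniform prior policy, their convergence theorem covers $\alpha<\beta\le2\alpha$ in our notation, at a rate that depends on the MDP. Related forward-backward equations occur in matrix balancing [17] and in Guéant's monotone scheme for quadratic mean field games [18].

Our results identify an exact robust-control problem behind equations of this kind. They cover the discounted objective with arbitrary rewards and weights, give a sharp MDP-independent rate, and establish the obstruction for stochastic dynamics. We make no claim of a speedup over general convex solvers.

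**Discounting as regularization.** Amit et al. [19] relate a smaller discount factor to a penalty on value estimates in temporal-difference learning. After exponentiation, (4) on a graph is the eigenvalue equation of the $p$-spectral radius when $\lambda>0$, for which Chao and Yu [20] gave an entropy formula. When $\lambda<0$ it is a symmetric unbalanced Sinkhorn equation [21]. The forward implication in Theorem 3.4 is close to these facts. To our knowledge, its interpretation in RL and its converse are new.

## 6 Conclusion

In deterministic environments, state entropy regularization prepares the agent for being thrown backward along routes chosen by an adversary. This description is exact and yields a convergent Bellman iteration. In reversible environments it reduces, in the long run, to discounting. With stochastic transitions no game of comparable length exists in general, so the global nature of the adversary in [1] is unavoidable there.

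## A Proofs

### A.1 Two lemmas

**Lemma A.1.** *In any MDP, $\mathcal J$ has a unique maximizer, and this maximizer has full support. A full-support policy $\pi$ is the maximizer if and only if some $V\in\mathbb R^{\mathcal S}$ satisfies*

$$\beta\log\pi(e)+\alpha\log d^\pi(e^-)=r(e)+\gamma P_eV-V(e^-)\quad\text{for all }e.\tag{5}$$

*Proof.* The objective is continuous on the polytope of occupancies defined by (1), so it has a maximizer $\rho$.

Suppose $\rho$ has a zero entry. By reachability, some edge has $\rho(e)=0<d(e^-)$. Move from $\rho$ toward the occupancy of the uniform policy. Each term of (2) is concave in $\rho$, so its one-sided derivative exceeds $-\infty$. The term $d(e^-)\mathcal H(\pi_{e^-})$ has derivative $+\infty$, which contradicts optimality.

Hence $\rho>0$. Lagrange multipliers for (1) then give (5), after a constant is absorbed into $V$.

Conversely, (5) and (1) imply that every policy $\pi'$ satisfies

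$$\mathcal J(\pi')=(1-\gamma)\langle\mu,V\rangle-\alpha\,\mathrm{KL}(d^{\pi'}\|d^\pi)-\beta\sum_sd^{\pi'}(s)\,\mathrm{KL}(\pi'_s\|\pi_s).$$

Both divergence terms vanish only for $\pi'=\pi$. ∎

**Lemma A.2.** *Let a soft game have a fixed point $v^*$. Let $K$ be the transition matrix of equilibrium play, and let $\tau_0=\min_x|\tau_x|$.*

*(a) The equilibrium strategies form a saddle point, with value $v^*(x)$ from position $x$.*

*(b) With $\psi(z)=e^{|z|/\tau_0}-1$, every $v$ satisfies $\psi(\Phi v-v^*)\le K\psi(v-v^*)$ coordinatewise. In particular, $v^*$ is the only fixed point.*

*(c) Suppose the payoffs are affine in a real parameter with slopes at most $\epsilon$ in absolute value, and a fixed point exists for each parameter value. Then the equilibrium is differentiable in the parameter, and $\|\dot\sigma^*(\cdot|x)\|_1\le2\epsilon N(x)/|\tau_x|$.*

*Proof.* The equilibrium strategies have full support, and the game can be ended from every position. Therefore $K^n\to0$ and $N=(I-K)^{-1}\mathbf 1$.

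(a) Every distribution $\sigma$ on the moves at $x$ satisfies

$$\sum_m\sigma(m)Q_{v^*}(x,m)+\tau_x\mathcal H(\sigma)=v^*(x)-\tau_x\mathrm{KL}(\sigma\|\sigma^*_x).$$

Set all terms to zero after the game ends. By telescoping, the expected payoff of the first $n$ moves is

$$v^*(x_0)-\mathbb E\,v^*(x_n)-\mathbb E\sum_{t<n}\tau_{x_t}\mathrm{KL}(\sigma_t\|\sigma^*_{x_t}).$$

Suppose at most one player deviates, and put $D_n=\mathbb E\sum_{t<n}\mathrm{KL}(\sigma_t\|\sigma^*_{x_t})$. The last term of the display is unfavorable to that player and has magnitude at least $\tau_0D_n$. If $D_n\to\infty$, the deviation is infinitely costly.

Otherwise, let $a_n$ and $a_n^*$ be the probabilities that the game survives $n$ moves under the given play and under equilibrium play. By the chain rule, $D_n$ is the relative entropy between the two laws of the first $n$ moves. Data processing gives $a_n\log(1/a_n^*)\le D_n+\log2$. Since $a^*_n\to0$, we get $a_n\to0$ and $\mathbb E\,v^*(x_n)\to0$. The claim follows.

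(b) Let $\delta=v-v^*$, and let $Z=(T\delta)(x,m)/\tau_x$ with $m\sim\sigma^*_x$. Then $(\Phi v-v^*)(x)=\tau_x\log\mathbb Ee^Z$. Jensen's inequality gives $|\log\mathbb Ee^Z|\le\log\mathbb Ee^{|Z|}$. Since $|\tau_x|\ge\tau_0$, it also gives

$$e^{|\Phi v-v^*|(x)/\tau_0}\le\big(\mathbb Ee^{|Z|}\big)^{|\tau_x|/\tau_0}\le\mathbb E\,e^{|T\delta|/\tau_0}.$$

The function $\psi$ is convex with $\psi(0)=0$, so $\psi(T\delta)\le T\psi(\delta)$. This proves the inequality. Iterating it shows that $\Phi^nv\to v^*$ for every $v$.

(c) The Jacobian of $\Phi$ at $v^*$ is $K$. By the implicit function theorem and (b), $v^*$ is differentiable in the parameter, and $|\dot v^*|\le\epsilon(I-K)^{-1}\mathbf1=\epsilon N$. Consequently,

$$\sum_m\sigma^*(m|x)|\dot Q(x,m)|\le\epsilon\big(1+(KN)(x)\big)=\epsilon N(x).$$

The bound now follows from $\dot\sigma^*=\sigma^*\,(\dot Q-\dot v^*)/\tau_x$. ∎

### A.2 Proof of Theorem 3.1

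The definitions of $p,q,\kappa$ give

$$1-q+\gamma p=\gamma,\qquad(1-q)\alpha=p\beta,\qquad\kappa\beta(1-\gamma)=(1-\kappa)\gamma\alpha.\tag{6}$$

**Part 1.** Write $d,\rho,b$ for $d^\pi,\rho^\pi,b^\pi$. Play stays in the set $\{d>0\}$. From each state of this set, $b$ rewinds to an initial state and ends the game with positive probability. The expected numbers of visits are therefore the unique solution of the balance equations.

We claim that this solution is $\gamma\Lambda d(s)$ at $(s,+)$ and $\Lambda d(s)$ at $(s,-)$. With these values, (1) shows that the number of forward arrivals at $s$ is

$$\mu(s)+\gamma\Lambda\sum_{e^+=s}\rho(e)+\kappa\Lambda(1-\gamma)\mu(s)=\Lambda d(s).$$

The number of backward arrivals is $\gamma\Lambda\sum_{e^-=s}\rho(e)=\gamma\Lambda d(s)$. The balance equations thus reduce to $(1-q)+\gamma p=\gamma$ and $q+\gamma(1-p)=1$, and both hold. Summing the visits gives the expected length.

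Let $R=\langle\rho,r\rangle$ and $h=\sum_sd(s)\mathcal H(\pi_s)$. The agent's moves contribute $\gamma\Lambda(R+\beta h)$ to the payoff. The adversary's moves contribute $-\kappa\Lambda(\gamma R+\beta\Xi)$, where

$$\begin{aligned}\Xi&=\sum_e\gamma\rho(e)\log\frac{\gamma}{b(e|e^+)}+\sum_s(1-\gamma)\mu(s)\log\frac{(1-\gamma)\mu(s)}{b(\mathrm{stop}|s)}\\&=\gamma\mathcal H(\rho)-\mathcal H(d)=\gamma h-(1-\gamma)\mathcal H(d).\end{aligned}$$

By (6), the total is $\Lambda(1-\kappa)\gamma\,[R+\beta h+\alpha\mathcal H(d)]=\frac\gamma{1-\gamma}\mathcal J(\pi)$.

**Part 3.** For a vector $v$, write $u=v(\cdot,+)$ and $w=v(\cdot,-)$. The values of a forward and a backward arrival are

$$F=(1-q)u+qw,\qquad B=pu+(1-p)w.\tag{7}$$

Take $V$ from (5) for $\pi^*$, let $\ell=\log d^*$, and define $v^*$ by

$$u=V+\alpha\ell,\qquad w=\kappa(\gamma V-\beta\ell).$$

Then (6) gives $F=\gamma V$ and $B=\kappa\,(V+(\alpha-\beta)\ell)$. Using (5), we compute $Q_{v^*}-v^*$ for the three kinds of move:

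$$\begin{aligned}
r(e)+F(e^+)-u(e^-)&=\beta\log\pi^*(e),\\
-\kappa(r(e)+\beta\log\gamma)+B(e^-)-w(e^+)&=-\kappa\beta\log\frac{\gamma\,d^*(e^-)\pi^*(e)}{d^*(e^+)},\\
-\kappa\beta\log((1-\gamma)\mu(s))+\kappa F(s)-w(s)&=-\kappa\beta\log\frac{(1-\gamma)\mu(s)}{d^*(s)}.
\end{aligned}$$

Each right-hand side is the mover's temperature times the log-probability of the move under $\pi^*$ or $b^{\pi^*}$. These probabilities sum to one at each position. Hence $\Phi v^*=v^*$, and the equilibrium strategies are as claimed. Uniqueness follows from Lemma A.2(b), and (3) follows from the definitions of $u$ and $w$.

**Part 2.** Lemma A.2(a) gives the saddle point, and part 1 gives its value. For a stationary $\pi\neq\pi^*$, part 1 gives

$$\inf_bU(\pi,b)\le\tfrac\gamma{1-\gamma}\mathcal J(\pi)<\tfrac\gamma{1-\gamma}\mathcal J(\pi^*).\qquad∎$$

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

**Size of $\theta$.** Since $q-\gamma p=1-\gamma$,

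$$1-\theta^2=\big(\sqrt{q(1-p)}-\sqrt{p(1-q)}\big)^2=\frac{(1-p)(1-\gamma)^2}{(\sqrt q+\sqrt{\gamma p})^2}.$$

The denominator lies in $[q,4q]$, and $q/((1-p)(1-\gamma)^2)=\Lambda$. Together with $1-\theta\le1-\theta^2\le2(1-\theta)$, this gives $\Lambda\le1/(1-\theta)\le8\Lambda$.

**Convergence.** Let $v=(u,w)$ be arbitrary, define $F,B$ by (7), and write $b=b^{\pi^*}$. Then

$$(Kv)(s,+)=\sum_{e^-=s}\pi^*(e)F(e^+),\qquad (Kv)(s,-)=\sum_{e^+=s}b(e|s)B(e^-)+b(\mathrm{stop}|s)\,\kappa F(s).$$

Jensen's inequality, (1) and $\kappa<1$ give

$$\begin{aligned}\|Kv\|_*^2&\le\kappa\sum_s\big(d^*-(1-\gamma)\mu\big)F^2+\gamma\sum_sd^*B^2+\kappa^2(1-\gamma)\sum_s\mu F^2\\&\le\sum_sd^*\,(\kappa F^2+\gamma B^2).\end{aligned}$$

At each state,

$$\begin{pmatrix}\sqrt\kappa\,F\\ \sqrt\gamma\,B\end{pmatrix}=\begin{pmatrix}\sqrt{(1-p)(1-q)}&\sqrt{pq}\\ \sqrt{pq}&\sqrt{(1-p)(1-q)}\end{pmatrix}\begin{pmatrix}\sqrt{\gamma\kappa}\,u\\ w\end{pmatrix}.\tag{8}$$

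This matrix has norm $\theta$, so $\|Kv\|_*\le\theta\|v\|_*$. Lemma A.2(b) with $\tau_0=\kappa\beta$, together with $|z|\le\tau_0\psi(z)$, now yields

$$\|\Phi^nv-v^*\|_*\le\kappa\beta\,\theta^n\,\|\psi(v-v^*)\|_*.$$

The stated bound follows because $\|\mathbf1\|_*\le\sqrt2$.

**Sharpness.** Take the one-action path $0\to1\to\dots\to L$, started at $0$, with $L$ absorbing. Let $v=v^*+\mathbf1$. Since $\Phi$ is monotone, all errors $\Phi^nv-v^*$ are nonnegative.

Positions with $1\le s\le L-1$ have a single move, so $\Phi$ is affine there. On these positions the error is therefore at least $K_L^n\mathbf1$, where $K_L$ is the corresponding principal submatrix of $K$.

Rescale coordinate $(s,+)$ by $\sqrt{\gamma\kappa}\,\gamma^{s/2}$ and coordinate $(s,-)$ by $\gamma^{s/2}$. By (8), $K_L/\theta$ becomes the kernel of a walk on $\mathbb Z$, killed outside $[1,L-1]$, that reverses direction after each step with probability $\sqrt{pq}/\theta$.

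Without killing, this walk is recurrent, because its successive left-to-right turning points form a symmetric random walk with finite variance. Its return probabilities $a_n$ thus satisfy $\limsup_n a_n^{1/n}=1$. For $L>2n+2$, the spectral radius of $K_L$ is at least $\theta a_n^{1/n}$. This exceeds $\theta'$ for suitable $n$ and $L$. ∎

**Corollary 3.3.** Recall that $d^*(s)\ge(1-\gamma)\mu(s)$ for every reward. The contraction above gives

$$(K^n\mathbf1)(s,+)\le\min\{1,M\theta^n\},\qquad M=\sqrt{\frac2{\gamma\kappa(1-\gamma)\mu(s)}}.$$

Sum over $n$, splitting at $\lceil(\log M)/(1-\theta)\rceil$. This gives $N(s,+)\le(2+\log M)/(1-\theta)$. For the bound on $\mathrm{Lip}(s)$, integrate Lemma A.2(c) along the segment from $r$ to $r'$. ∎

### A.4 Proofs of Theorem 3.4 and Corollary 3.5

The right-hand side of (4) is a $|\lambda|$-contraction in $W$, so $W$ is well defined. Put $\phi=(g+\lambda W)/\tau$ and $Z(s)=\sum_a\exp(P_{(s,a)}\phi)$. Then

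$$\pi_g(e)=\frac{\exp(P_e\phi)}{Z(e^-)},\qquad g=\tau\phi-(\beta-\alpha)\log Z.$$

Every $\phi\in\mathbb R^{\mathcal S}$ arises from some $g$, namely the one given by the second formula. Since the MDP is communicating, $\pi_g$ has a unique invariant distribution $d$, and $d>0$.

The argument of Lemma A.1 applies with one more multiplier, for the total mass. It shows that $\pi_g$ maximizes $\bar{\mathcal J}$, and then does so uniquely, if and only if there are $h\in\mathbb R^{\mathcal S}$ and $c\in\mathbb R$ with

$$\beta\log\pi_g(e)+\alpha\log d(e^-)=P_e(g+h)-h(e^-)-c.$$

Substituting $f=g+h-\beta\phi$ turns this into

$$\alpha\log\frac{d(s)}{\exp(\phi(s))Z(s)}+c=P_{(s,a)}f-f(s)\quad\text{for all }(s,a).\tag{9}$$

If $d\propto\exp(\phi)Z$, then (9) holds with $f=0$. Conversely, if each state has an action that stays put, applying (9) to that action forces $d\propto\exp(\phi)Z$.

View $P_e$ and the indicator $\mathbf1_{e^-}$ as vectors in $\mathbb R^{\mathcal S}$. The measure $\exp(\phi)Z$ is invariant under $\pi_g$ exactly when

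$$\sum_e\exp\langle\mathbf1_{e^-}+P_e,\phi\rangle\,(P_e-\mathbf1_{e^-})=0.\tag{10}$$

In a reversible MDP, opposite edges cancel in (10). This proves the first claim.

For the converse, (10) holds for all $\phi$. Group the edges into classes $E_k=\{e:\mathbf1_{e^-}+P_e=k\}$. Distinct exponentials are linearly independent, so each nonempty class satisfies

$$\sum_{e\in E_k}(k-2\cdot\mathbf1_{e^-})=0.$$

Hence $k$ is supported on the tails of $E_k$. It is at least one at each tail, and its total mass is two. There are therefore two possibilities.

- If $k=2\cdot\mathbf1_s$, the class consists of self-loops.
- If $k=\mathbf1_s+\mathbf1_{s'}$ with $s\ne s'$, the class consists of the deterministic edges between $s$ and $s'$, and half of them go in each direction.

The MDP is therefore reversible. ∎

**Corollary 3.5.** Here $\lambda=1-\eta\in(0,1)$. Let $c^\pi(s)=\sum_a\pi(a|s)r(s,a)+\tau\mathcal H(\pi_s)$, and let $W^\pi$ solve $W^\pi=c^\pi+\lambda P^\pi W^\pi$. Every $\tilde P\in\mathcal P$ satisfies

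$$c^\pi+\tilde P^\pi W^\pi\ge W^\pi+\eta\min_sW^\pi(s),$$

with equality when every $\nu_e$ is concentrated at a minimizer of $W^\pi$. By telescoping, the worst-case long-run average is $\eta\min_sW^\pi(s)$. Moreover, under the nominal dynamics,

$$W(s)-W^\pi(s)=\tau\,\mathbb E^\pi_s\sum_t\lambda^t\,\mathrm{KL}\big(\pi_{s_t}\|(\pi_g)_{s_t}\big).$$

If $\pi\ne\pi_g$, this is positive for every $s$, because $\pi$ follows a shortest path to a state of disagreement with positive probability. So $\pi_g$ is the unique robust maximizer, and Theorem 3.4 completes the proof. ∎

### A.5 Proof of Theorem 4.1

Let $\omega=\gamma\alpha/((1-\gamma)\beta)$. All implied constants depend only on $\alpha,\beta,\gamma$.

**Part 1.** Put $\Gamma=2+\alpha/\beta$, $\epsilon=\min\{\omega,1\}/(2\Gamma)$ and $\xi=\omega/(4+4\omega)$.

*The MDP.* There are decision states $s_0,\dots,s_L$ and absorbing states $y_0,\dots,y_L,\bot$. At $s_i$, the action *exit* leads to $y_i$. The action *continue* leads to $s_{i+1}$ with probability $\epsilon$ and to $\bot$ otherwise, where $s_{L+1}=\bot$. The initial states are $s_0$ and $o=s_L$, with $\mu(o)=(\gamma\epsilon/2)^L\mu(s_0)$.

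*A curve of optimal policies.* For small $z$, let $\pi_z$ continue at $s_i$ with probability $(1+zm_i)/2$, and let it be uniform at absorbing states. Let $V_z=-z\beta Y$. The numbers $m_i$ and the vector $Y$ are chosen below. Define $r_z$ by (5), so that $\pi_z=\pi^*_{r_z}$ by Lemma A.1.

Dots denote derivatives at $z=0$. Let $l_i$ be the derivative of $\log d^{\pi_z}(s_i)$, and let $f_i=l_i+m_i$. By (1) and the choice of $\mu$,

$$l_0=0,\qquad l_{i+1}=f_i\ \ (i<L-1),\qquad l_L=f_{L-1}/2.\tag{11}$$

Set $Y(\bot)=0$ and $\gamma Y(y_i)=\omega(l_i-m_i)$. Then $\dot r=0$ at each $y_i$. Writing $Y_i=Y(s_i)$, we have $\dot r=0$ for both actions at $s_i$ exactly when

$$m_i=\frac{\omega f_i-\gamma\epsilon Y_{i+1}}{2+2\omega},\qquad Y_i=m_i+\frac\alpha\beta l_i+\gamma\epsilon Y_{i+1}.\tag{12}$$

Start from $f_L=1$ and $Y_{L+1}=0$. For $i=L,\dots,1$, define $m_i$, then $l_i=f_i-m_i$, then $Y_i$ by (12), and then $f_{i-1}$ by (11). Finally, set $m_0=f_0$ and $Y_0=0$. All of (11) now holds, so the $l_i$ are the true derivatives.

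*Estimates.* We show by backward induction that $f_i>0$ and $0\le Y_{i+1}\le\Gamma f_i$. This holds for $i=L$. If it holds for some $i\ge1$, then (12) gives

$$\xi f_i\le m_i\le f_i/2,\qquad f_i/2\le l_i\le(1-\xi)f_i,\qquad0\le Y_i\le\Gamma l_i\le\Gamma f_{i-1}.$$

This completes the induction. It also gives $m_L\ge\xi$, $f_0\le2(1-\xi)^L$ and $f_i\le2^if_0$.

The derivative $\dot r$ vanishes except at $s_0$ and $\bot$. At $s_0$ it is $O(f_0)$. At $\bot$ it is $\alpha$ times an average of the $f_i$, weighted by the flow from $s_i$ into $\bot$. Since $\epsilon\le1/4$, the $i$-th weight is at most $3\cdot8^{-i}$, so this average is at most $4f_0$.

Thus $\|\dot r\|_\infty=O((1-\xi)^L)$, while $\|\dot\pi(\cdot|o)\|_1=m_L\ge\xi$. Hence $\mathrm{Lip}(o)=\Omega((1-\xi)^{-L})$. The claim follows because $\mu(o)\ge\frac12(\gamma\epsilon/2)^L$.

**Part 2.** Here $\omega>1$. We use the theorem of Erdős and Sachs [22]: for $\Delta\ge3$ and $k\ge3$, there is a $\Delta$-regular graph with girth at least $k$ and at most $4\Delta^k$ vertices. Take such a graph with $k=4L+4$ and $n$ vertices, where $\Delta$ is fixed below. Let $G$ be the symmetric operator that averages over neighbors.

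*The MDP.* The initial distribution is uniform on the vertices. Each vertex $j$ also has two absorbing copies $j_+$ and $j_-$ with zero reward, so $S=3n$. At vertex $i$, action $\pm$ earns $\pm r_i$ and leads to $j_\pm$ for a uniformly random neighbor $j$ of $i$.

The optimal policy is uniform at absorbing states. Write $\pi(\pm|i)=(1\pm m_i)/2$, and let $h(x)=\mathcal H\big(\frac{1+x}2,\frac{1-x}2\big)$. Up to a constant,

$$\mathcal J=\frac{1-\gamma}n\sum_i\big[r_im_i+\beta h(m_i)+\beta\omega\,h((Gm)_i)\big].$$

This is strictly concave in $m$, and $h'=-a$ with $a=\operatorname{artanh}$. So $m\in(-1,1)^n$ is optimal exactly when

$$r=\beta\,[\,a(m)+\omega\,G\,a(Gm)\,].\tag{13}$$

In particular, $r=0$ gives the uniform policy.

*A decaying radial solution.* Let $x_0=0.98$ and $a_0=a(x_0)$. Fix $1/\omega<\zeta_1<\zeta<1$, and choose $\Delta$ so large that

$$\frac2{\Delta-1}\le(1-x_0^2)(\zeta-\zeta_1),\qquad\frac{\Delta/\omega+1}{\Delta-1}\le\zeta_1.$$

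Define $a(x_1)=-a_0/\omega$, and then

$$x_{j+1}=x_j+\frac{x_j-x_{j-1}}{\Delta-1}\quad(j\text{ odd}),\qquad a(x_{j+1})=-\frac{\Delta\,a(x_j)/\omega+a(x_{j-1})}{\Delta-1}\quad(j\ge2\text{ even}).$$

We claim that the sequence is well defined, with $|a(x_{2i})|\le a_0\zeta^i$ and $|a(x_{2i+1})|\le a_0\zeta_1\zeta^i$. This holds for $i=0$. Suppose it holds for $i$. Since $|x|\le|a(x)|$ and $\tanh'\ge1-x_0^2$ on $[0,a_0]$,

$$|x_{2i+2}|\le\tanh(a_0\zeta_1\zeta^i)+\frac{2a_0\zeta^i}{\Delta-1}\le\tanh(a_0\zeta^{i+1}).$$

It follows that

$$|a(x_{2i+3})|\le a_0\zeta^{i+1}\,\frac{\Delta/\omega+1}{\Delta-1}\le a_0\zeta_1\zeta^{i+1},$$

which proves the claim.

*The perturbation.* Fix any vertex $o$. By the girth condition, the ball of radius $2L+1$ around $o$ induces a tree. Set $m=x_j$ on the vertices at distance $j\in\{0,2,\dots,2L\}$ from $o$, and $m=0$ elsewhere. Then $Gm$ equals $x_j$ at odd distances $j<2L$, equals $x_{2L}/\Delta$ at distance $2L+1$, and vanishes elsewhere.

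Define $r$ by (13). By the recursion, $r$ vanishes except at distances $2L$ and $2L+2$. There it satisfies $|r|\le\beta(1+\omega)a_0\zeta^L$. Since $S\le12\Delta^{4L+4}$, this is at most $S^{-c}$ for a suitable $c>0$ and all large $L$. The optimal policy for this reward has $m_o=0.98$, that is, $\pi^*_r(\cdot|o)=(0.99,0.01)$.

**Horizons.** In any game representation, integrating Lemma A.2(c) along segments of rewards gives $\sup_rN(x_o)\ge\frac\beta2\mathrm{Lip}(o)$. Parts 1 and 2 then give the stated lower bound. ∎
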